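\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mMo}{\mathcal{M}^{\circ}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hp}{\hat{p}}
\newcommand{\htheta}{\hat{\theta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Proper Log Scoring and Exponential Families:\\ A Proof by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Abernethy, Kutty, Lahaie and Sami that the log score of a family of densities elicits the expectation of a statistic exactly when the family is an \emph{exponential family}. Their proof of necessity invokes Savage's characterization of proper scoring rules. We prove the theorem from the definition of properness, by adding up incentive constraints along a segment of beliefs. The argument uses no derivatives, subgradients or convex conjugates, and assumes no continuity in the report. We also derive their formulas for the trades and the equilibrium of risk-averse agents from one application of H\"older's inequality.
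\end{abstract}

\section{Introduction}

A scoring rule is a contract that pays a forecaster according to a report and an outcome observed later. Suppose the report $\mu$ is meant to be the expectation of a statistic $\phi$. One way to write the contract is to attach a density $p(\cdot\,;\mu)$ to every report and to pay $\log p(x;\mu)$ when $x$ occurs. The forecaster's own belief need not be among these densities. Which families make honesty optimal regardless of that belief?

Abernethy, Kutty, Lahaie and Sami~\cite[Thm.~2.2]{AKLS} answered that these are the exponential families with statistic $\phi$, and they built their prediction markets on this theorem. Sufficiency is a short computation. The difficulty is necessity, where one must show that the difference between the scores of two reports is an affine function of $\phi$. They obtain this by quoting Savage's characterization of scoring rules for expectations, and then pass to a convex conjugate.

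We prove the affine dependence directly, in about half a page. There are three steps:
\begin{itemize}
\item a score difference is \emph{integrable} under every belief, because any belief can be mixed into one with a prescribed interior mean;
\item its expectations under two beliefs with the same mean differ by $O(1/n)$, because the incentive constraints along a path of $n$ steps \emph{telescope};
\item its expectation is therefore a function of the mean alone, and this function is \emph{affine} because expectation respects mixtures.
\end{itemize}
Savage's representation is a by-product of the argument.

Section~\ref{sec:scoring} fixes the setting, and the proof is in Section~\ref{sec:proof}. Sections~\ref{sec:scope} and~\ref{sec:examples} match our statement with the original and explain the conventions it needs. In Section~\ref{sec:risk}, which does not depend on that proof, we treat the aggregation results of~\cite{AKLS} for traders with exponential utility.

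\textbf{Related Work.}
Characterizations of exponential families through the likelihood go back to Gauss's principle, that the sample mean should be the maximum likelihood estimate; see Campbell~\cite{Campbell} and Duerinckx et al.~\cite{DLS}. Gouri\'eroux et al.~\cite{GMT} proved a close relative of the theorem for pseudo maximum likelihood, under regularity assumptions. Our proof of sufficiency is the standard one. It rests on the equalizer property used by Gr\"unwald and Dawid~\cite{GD} and in~\cite{AKLS}.

Scoring rules for expectations were characterized by Savage~\cite{Savage}, and under various hypotheses by Osband and Reichelstein~\cite{OR}, Banerjee et al.~\cite{BGW}, and Abernethy and Frongillo~\cite{AF}. The closest result to our Lemma~\ref{lem:affine} is that of Frongillo and Kash~\cite{FK15}, who unify these versions without assuming differentiability. They build on their theory of elicitation through convex functions and subgradients~\cite{FK14}. Another route, Osband's principle~\cite{FZ}, differentiates the expected score in the report, applies linear algebra much as in our last step, and integrates back; it requires smoothness. Pruss~\cite{Pruss} recently gave an integral representation without derivatives for the case of a single event. Our contribution is the short proof of the lemma, and we claim no novelty for the representation it yields.

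Summing incentive constraints over a fine subdivision of a segment is an idea from mechanism design, where it underlies revenue equivalence; see Myerson~\cite{Myerson}, Rochet~\cite{Rochet}, and Heydenreich et al.~\cite{HMUV}. We borrow it and apply it to two parallel segments of beliefs that share the same truthful reports.

\section{Log Scoring Rules for Expectations}
\label{sec:scoring}

Let $\nu$ be a $\sigma$-finite measure on an outcome space $\mX$, and let $\phi:\mX\to\bR^d$ be measurable and not almost everywhere constant. Densities are taken with respect to $\nu$ and are identified when they agree almost everywhere (a.e.). A \emph{belief} is a probability density $p$ under which $\phi$ is integrable, and its \emph{mean} is $\E_p[\phi]$. The means form a convex set $\mM$. Reports are taken from its relative interior $\mMo$; we return to the boundary in Section~\ref{sec:scope}.

We need two facts about beliefs.
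\begin{itemize}
\item[(B1)] \emph{Every set of positive measure carries a belief.} Take the uniform density on a subset of finite positive measure on which $\phi$ is bounded. In particular, a function with zero expectation under every belief vanishes a.e.
\item[(B2)] \emph{If $\mu\in\mMo$ and $q$ is a belief, then for all small $\epsilon>0$ there is a belief $p\ge\epsilon q$ with mean $\mu$.} For small $\epsilon$ the point $(\mu-\epsilon\E_q[\phi])/(1-\epsilon)$ lies in $\mM$, so it is the mean of a belief $r$. Take $p=\epsilon q+(1-\epsilon)r$.
\end{itemize}

\begin{definition}\label{def:proper}
A scoring rule $S:\mMo\times\mX\to\bR\cup\{-\infty\}$, measurable in the outcome, is \emph{proper} if for all distinct $\mu,\hmu\in\mMo$ and every belief $p$ with mean $\mu$,
\begin{equation}\label{eq:proper}
\E_p[S(\mu,x)-S(\hmu,x)]\ \ge\ 0.
\end{equation}
This means that the difference is defined $p$-almost surely and has an expectation in $[0,+\infty]$. The rule is \emph{strictly proper} if the inequality is always strict.
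\end{definition}

Abernethy et al.\ compare the two expected scores, and restrict attention to the strict inequality $\E_p[S(\mu,x)]>\E_p[S(\hmu,x)]$. That inequality implies the strict form of~\eqref{eq:proper}. Its weak version also implies~\eqref{eq:proper}, unless both sides are the same infinity. When expected scores are finite the two formulations coincide.

\subsection{Exponential Families from Proper Scoring}
\label{sec:proof}

All of the work is in the following lemma, which holds for any scoring rule.

\begin{lemma}\label{lem:affine}
Let $S$ be proper and let $\mu,\hmu\in\mMo$ be distinct. Then both scores are finite a.e., and there are $\theta\in\bR^d$ and $c\in\bR$ such that
\[
S(\hmu,x)-S(\mu,x)=\la\theta,\phi(x)\ra-c\qquad\text{a.e.}
\]
\end{lemma}

\begin{proof}
Write $f=S(\hmu,\cdot)-S(\mu,\cdot)$ and let $q$ be any belief. By (B2) there are $\epsilon>0$ and beliefs $p,\hp\ge\epsilon q$ with means $\mu,\hmu$. Properness gives $\E_p[f]\le0\le\E_{\hp}[f]$. So $f^+$ is $p$-integrable and $f^-$ is $\hp$-integrable, which makes $f$ integrable under $q$. Thus the difference of any two scores is integrable under every belief, and by (B1) each score is finite a.e.

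Now let $q'$ be a belief with the same mean as $q$, and fix $n\ge1$. For $0\le k\le n$ put
\[
p_k=p+\tfrac kn(\hp-p),\qquad \mu_k=\mu+\tfrac kn(\hmu-\mu).
\]
Since $p_k\ge\epsilon q$, both $p_k$ and $p_k+\epsilon(q'-q)$ are beliefs with mean $\mu_k\in\mMo$. For $k\ge1$ let $f_k=S(\mu_k,\cdot)-S(\mu_{k-1},\cdot)$. Properness at the beliefs $p_{k-1}+\epsilon(q'-q)$ and $p_k$ gives
\[
\E_{p_{k-1}}[f_k]+\epsilon\bigl(\E_{q'}[f_k]-\E_q[f_k]\bigr)\ \le\ 0\ \le\ \E_{p_k}[f_k].
\]
Subtract $\E_{p_{k-1}}[f_k]$ from both ends and sum over $k$. As $p_k-p_{k-1}=(\hp-p)/n$ and $\sum_k f_k=f$, we obtain
\begin{equation}\label{eq:telescope}
\epsilon\bigl(\E_{q'}[f]-\E_q[f]\bigr)\ \le\ \frac1n\bigl(\E_{\hp}[f]-\E_p[f]\bigr).
\end{equation}
Letting $n\to\infty$ gives $\E_{q'}[f]\le\E_q[f]$, and equality follows by exchanging $q$ and $q'$.

Hence $\E_q[f]=\ell(\E_q[\phi])$ for some function $\ell:\mM\to\bR$ and all beliefs $q$. Mixing beliefs shows that $\ell$ preserves convex combinations, so $\ell(m)=\la\theta,m\ra-c$ for some $\theta$ and $c$. Then $f-\la\theta,\phi\ra+c$ has zero expectation under every belief, and it vanishes a.e.\ by (B1).
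\end{proof}

Given a measurable \emph{carrier} $h$ with $0<h<\infty$ a.e., the \emph{exponential family} with statistic $\phi$ consists of the densities
\begin{equation}\label{eq:family}
p_\theta(x)=h(x)\exp\bigl(\la\theta,\phi(x)\ra-T(\theta)\bigr),
\qquad T(\theta)=\log\int h\,e^{\la\theta,\phi\ra}\,d\nu,
\end{equation}
for $\theta$ in $\Theta=\{\theta:T(\theta)<\infty\}$. The carrier can be absorbed into the base measure without changing the distributions an agent may believe. It adds $\log h(x)$ to the score, and~\cite{AKLS} treats rules that differ by a function of the outcome as equivalent.

Recall Gibbs' inequality, a consequence of $\log z\le z-1$: densities $p$ and $q$ satisfy $\E_p[\log(p/q)]\ge0$, with equality only when $p=q$.

\begin{theorem}[Abernethy et al.~\cite{AKLS}]\label{thm:main}
Let $\mD=\{p(\cdot\,;\mu):\mu\in\mMo\}$ be a family of densities parametrized by their means, and let $S(\mu,x)=\log p(x;\mu)$. Then $S$ is proper if and only if all members of $\mD$ have the form~\eqref{eq:family} with a common carrier $h$. In that case $S$ is strictly proper.
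\end{theorem}

\begin{proof}
Suppose the members of $\mD$ have this form. Let $p$ be a belief with mean $\mu$, and let $\hmu\neq\mu$. The difference $S(\mu,\cdot)-S(\hmu,\cdot)$ is affine in $\phi$, so its expectation is the same under $p$ as under $p(\cdot\,;\mu)$. The latter is positive by Gibbs' inequality.

Conversely, suppose $S$ is proper. Fix $\mu_0\in\mMo$ and put $h=p(\cdot\,;\mu_0)$. By Lemma~\ref{lem:affine}, $h>0$ a.e.\ and each $p(\cdot\,;\mu)$ equals $h\exp(\la\theta,\phi\ra-c)$ for some $\theta$ and $c$. Integrating gives $c=T(\theta)$.
\end{proof}

The lemma also recovers the result quoted in~\cite{AKLS}. It writes any proper rule as $S(\mu,x)=S(\mu_0,x)+\ell_\mu(\phi(x))$, where $\ell_\mu$ is affine with some slope $\theta_\mu$. Properness says that $G(m):=\ell_m(m)$ equals $\max_\mu\ell_\mu(m)$ on $\mMo$. So $G$ is convex with subgradient $\theta_\mu$ at $\mu$, and we have Savage's form
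\[
S(\mu,x)=G(\mu)+\la\theta_\mu,\phi(x)-\mu\ra+S(\mu_0,x).
\]

\subsection{Reports and Parametrizations}
\label{sec:scope}

The proof is now complete. Here we check that nothing in the original statement is lost by our formulation.

\subsubsection*{Boundary Reports}

An a.e.\ positive belief has its mean $m$ in $\mMo$. Otherwise there would be a vector $u$ for which $\la u,\cdot-m\ra$ is nonnegative on $\mM$ and not identically zero there. By (B1), $\la u,\phi-m\ra\ge0$ a.e. This function has zero expectation under a positive density, so it vanishes a.e., which contradicts the choice of $u$.

Thus no density~\eqref{eq:family} has its mean on the boundary, and the theorem covers every report for which its conclusion can hold. The proof in~\cite{AKLS} has the same range, since it assigns a natural parameter to each report.

For finite $\mX$, properness on all of $\mM$ determines the boundary densities too, as limits of the interior ones. Let $\mu_j\in\mMo$ tend to $\mu$, and let $p(\cdot\,;\mu_j)\to q$ along a subsequence. Then $q$ has mean $\mu$, so $\E_q[\log p(x;\mu)]\ge\E_q[\log p(x;\mu_j)]\to\E_q[\log q]$. Gibbs' inequality gives $p(\cdot\,;\mu)=q$.

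\subsubsection*{The Whole Family}

When $S$ is proper, $\mD$ contains every $p_\theta$ that has a mean. Indeed, that mean $m$ lies in $\mMo$, and the function $\log(p_\theta/p(\cdot\,;m))$ is affine in $\phi$. It therefore has the same expectation under both densities. By Gibbs' inequality this expectation is both nonnegative and nonpositive, so the densities coincide.

In the regular case considered in~\cite{AKLS}, where $\Theta$ is open, every $p_\theta$ has a mean because $\epsilon|\phi_i|\le e^{\epsilon\phi_i}+e^{-\epsilon\phi_i}$. Then $\mD$ is the entire exponential family.

\subsubsection*{Arbitrary Labels}

Our proof of necessity never used that $p(\cdot\,;\mu)$ has mean $\mu$. For strictly proper rules this property is automatic.

\begin{prop}
Let $\mu\mapsto p(\cdot\,;\mu)$ be any map from $\mMo$ to probability densities. If its log score is proper, then $p(\cdot\,;\mu)=p_{\theta(\mu)}$ for a common carrier and some $\theta(\mu)\in\Theta$. If the score is strictly proper, then $p(\cdot\,;\mu)$ also has mean $\mu$.
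\end{prop}

\begin{proof}
Only the last claim remains. Fix $\mu$, and let $K$ be the convex cone of vectors $u$ for which $\la u,\phi\ra^+$ is integrable under $p(\cdot\,;\mu)$. It contains each $\theta(\hmu)-\theta(\mu)$, by $\log z\le z$ applied to the ratio of the two densities. It also contains each $u$ orthogonal to $\mM-\mu$, since (B1) makes $\la u,\phi\ra$ constant a.e.

If $K\ne\bR^d$, some $w\neq0$ has $\la u,w\ra\le0$ for all $u\in K$. This $w$ lies in the span of $\mM-\mu$, so $\hmu=\mu+\epsilon w\in\mMo$ for small $\epsilon>0$. Adding the strict incentive constraints at $\mu$ and $\hmu$ gives $\la\theta(\hmu)-\theta(\mu),\epsilon w\ra>0$, a contradiction.

So $K=\bR^d$, and the positive density $p(\cdot\,;\mu)$ has a mean $m\in\mMo$. If $m\neq\mu$, an agent with this belief would strictly prefer the report $m$ to $\mu$, contrary to Gibbs' inequality.
\end{proof}

\subsection{Examples: Three Points and the Square}
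\label{sec:examples}

The next two examples show that any correct reading of the theorem must allow a carrier and must exclude ties at $-\infty$. Both use counting measure and $\phi(x)=x$.

\begin{example}
On $\mX=\{0,1,2\}$ take the binomial densities $p(x;\mu)=\binom2x(\mu/2)^x(1-\mu/2)^{2-x}$. They have the form~\eqref{eq:family} with $h(x)=\binom2x$, so their log score is strictly proper. They satisfy $p(1)^2=4p(0)p(2)$, whereas $h=1$ would force $p(1)^2=p(0)p(2)$.
\end{example}

\begin{example}
Let $\mX=\{0,1\}^2$, and cut the square $\mM$ into two triangles along a diagonal. Let $p(\cdot\,;\mu)$ be the unique distribution with mean $\mu$ on the vertices of a triangle containing $\mu$. A belief supported on one triangle belongs to this family, so truthful reporting is optimal for it. Every other belief gives all reports an expected score of $-\infty$. Hence $\E_p[S(\mu,x)]\ge\E_p[S(\hmu,x)]$ whenever $p$ has mean $\mu$. Yet the supports vary over $\mMo$, so the family is not exponential.
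\end{example}

\section{Traders with Exponential Utility}
\label{sec:risk}

The market of~\cite{AKLS} has cost function $T$: in state $\omega$, a portfolio $\delta$ costs $T(\omega+\delta)-T(\omega)$ and pays $\la\delta,\phi(x)\ra$. Trader $i$ holds the belief $p_{\htheta_i}$ with $\htheta_i\in\Theta$, and values wealth $w$ at $-e^{-a_iw}/a_i$ with $a_i>0$. When several traders act, each one faces the state $\omega=\theta+\sum_{j\ne i}\delta_j$, where $\theta\in\Theta$ is the initial state. The term $T(\omega)$ only multiplies a trader's utility by a factor outside the trader's control. We omit it, which also keeps the game defined when $\omega\notin\Theta$.

As in~\cite{AKLS} we assume that $\phi$ is minimal, so that $\la u,\phi\ra$ is a.e.\ constant only for $u=0$. H\"older's inequality and its equality case then give
\begin{equation}\label{eq:holder}
T(\lambda\alpha+(1-\lambda)\beta)<\lambda T(\alpha)+(1-\lambda)T(\beta)
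\qquad(\alpha\ne\beta\text{ in }\Theta,\ 0<\lambda<1).
\end{equation}
The original analysis uses first-order conditions and a potential game. Frongillo and Reid~\cite{FR} extend it to other risk measures through infimal convolution, and sharing risk in proportion to risk tolerance goes back at least to Wilson~\cite{Wilson}. For the statements of~\cite[Sec.~5]{AKLS} below, inequality~\eqref{eq:holder} is enough.

\begin{theorem}[Abernethy et al.~\cite{AKLS}]
A lone trader with parameters $\htheta$ and $a$ has a unique optimal trade, which moves the state from $\theta$ to $(\htheta+a\theta)/(1+a)$. With $n$ traders there is exactly one pure Nash equilibrium with finite expected utilities, and its final state is
\begin{equation}\label{eq:state}
s=\frac{\theta+\sum_i\htheta_i/a_i}{1+\sum_i1/a_i}.
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:family}, a trader who faces $\omega$ and buys $\delta$ has expected utility
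\[
-\tfrac1a\exp\bigl(F(\delta)-T(\htheta)\bigr),\qquad F(\delta)=T(\htheta-a\delta)+aT(\omega+\delta).
\]
The two arguments of $T$ in $F$, weighted in the ratio $1:a$, have an average that does not depend on $\delta$. By~\eqref{eq:holder}, if $F$ is finite anywhere, its unique minimizer is the trade that makes them equal:
\[
\htheta-a\delta=\omega+\delta.
\]
For a lone trader $\omega=\theta$ and $F(0)<\infty$, which gives the first claim.

Likewise, a profile with finite utilities and final state $s=\theta+\sum_i\delta_i$ is an equilibrium exactly when $\delta_i=(\htheta_i-s)/a_i$ for every $i$. Summing over $i$ shows that this linear system has exactly one solution, with $s$ given by~\eqref{eq:state}. This $s$ lies in $\Theta$, which is convex by~\eqref{eq:holder}. Trader $i$ then has $F(\delta_i)=(1+a_i)T(s)<\infty$, so the utilities are indeed finite.
\end{proof}

\end{document}
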